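\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fdr}{\mathrm{FDR}}
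\newcommand{\early}{\mathsf{early}}
\newcommand{\cc}{\mathsf{cc}}

\title{A short proof of false discovery rate control\\ for adaptive subgroup selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gui, Small, and Ren (2026) select subgroups in a matched observational study by
unmasking sign statistics in a data-driven order, and they prove that the
false discovery rate (FDR) is controlled in finite samples despite unmeasured
confounding. We give a simpler proof of their theorem in its full generality.
The idea is to move the ``$+1$'' in the stopping rule from the numerator to the
denominator. The FDR is at most the mean of the new ratio at the first step where
that ratio is at most $\alpha$, and hence it is at most $\alpha$. The proof uses no
martingale, no coupling, and no comparison between the leave-one-out stopping times of
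different hypotheses. It also gives an exact formula for the FDR when the bound on the
null sign odds is attained, and it extends to the conditionally calibrated procedure.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Subgroup discovery with masked signs}
Why may an analyst keep refitting a model, discard the subgroups that look
unpromising, stop as soon as the rest look convincing, and still control the
false discovery rate (FDR)? The procedure of \citet{gui2026} allows all of this in a
matched observational study. Each subgroup carries a sign, with a positive sign
counting as evidence of a treatment effect, and the sign stays hidden from the model until the
subgroup is discarded. Unmeasured confounding can tilt the null signs toward $+1$
by unknown and unequal amounts, but the sensitivity model of \citet{rosenbaum1987}
bounds the tilt. The main theorem of \citet[Theorem~1]{gui2026} states that such a bound
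suffices for finite-sample FDR control. Our aim is to prove that theorem as directly
as possible.

\subsection{FDR proofs in adaptive multiple testing}
Guarantees of this type are usually obtained in one of two ways. We describe them
briefly here and compare them with our argument in Section~\ref{sec:compare}.
Further references are collected in Appendix~\ref{app:related}.

\paragraph{Optional stopping.}
\citet{barber2015} analyze the number of null positives divided by one plus the number
of null negatives as a supermartingale. An auxiliary randomization extends the
analysis to signs with unequal distributions \citep{barber2019}, and
\citet{lei2018} extend it to orders that are learned along the way.

\paragraph{Leaving one sign out.}
\citet{barber2020} condition on all signs but one and trade a positive value of that
sign for a negative one. This produces a separate stopping time for each hypothesis,
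and a further lemma is needed to show that these times agree in pairs.
\citet{gui2026} take this route, and the pairwise agreement under an adaptive order
occupies most of their proof.

\subsection{Our contributions}
\begin{itemize}
\item[(1)] We prove the theorem of \citet{gui2026} from first principles
(Theorem~\ref{thm:main} and Appendix~\ref{app:main}). We borrow the one-sign trade from
\citet{barber2020}. The new ingredient is a single explicit \emph{companion time}, common
to all hypotheses, which makes the trade the whole proof.
\item[(2)] When the null signs attain the bound on their odds, the same computation
is an exact formula for the FDR.
\item[(3)] The argument applies to every stopping rule based on the two sign counts. This
also recovers the guarantee for conditional calibration in \citet[Theorem~2]{gui2026}.
\end{itemize}

\section{Problem setup}\label{sec:setup}

The model and the procedure in this section are those of \citet{gui2026}.
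There are $I$ matched sets. Set $i$ has covariates $x_i$ and $n_i\ge2$ units.
Unit $(i,j)$ has a treatment indicator $Z_{ij}$, potential outcomes $t_{ij}$ and
$c_{ij}$, unmeasured confounders $u_{ij}$, and observed outcome
\begin{equation}\label{eq:sutva}
R_{ij}=Z_{ij}t_{ij}+(1-Z_{ij})c_{ij}. \tag{SUTVA}
\end{equation}
Write $\cF=\{x_i,u_{ij},t_{ij},c_{ij}\}_{i,j}$, and let $\cZ$ be the event that every
set has exactly one treated unit. All probabilities below are conditional on
$(\cF,\cZ)$, and under this law different sets are assigned treatment independently.

A partition $\cG$ of the matched sets into subgroups is computed from $\cF$. A subgroup
$\fg\in\cG$ is \emph{null} if $t_{ij}=c_{ij}$ for all of its units, and $\cH_0$ is the
collection of null subgroups. Both $\cG$ and $\cH_0$ are thus fixed. For a selection
$\cS\subseteq\cG$, let
\[
\fdr(\cS)=\EE\left[\frac{|\cS\cap\cH_0|}{1\vee|\cS|}\right].
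\]
By the tower property, a bound of $\alpha$ on this quantity also holds conditionally on
$\cG$ in place of $\cF$.

\paragraph{Test statistics.}
Let $D_\fg$ be the data of subgroup $\fg$: its assignments, its outcomes, and any
independent variables used to break ties among these outcomes. By~\eqref{eq:sutva}, the
$D_\fg$ are independent. From $D_\fg$ one computes a sign $L_\fg\in\{-1,1\}$ and masked
statistics $(V_\fg,W_\fg)$. Only the following property of the construction matters, so
matched pairs and multiple controls are treated together.

\begin{definition}[$\kappa$-bounded skewness]\label{def:skew}
Let $\kappa>0$. The statistics have $\kappa$-bounded skewness if
\begin{equation}\label{eq:skew}
\PP(L_\fg=1\mid V_\fg,W_\fg)\le\kappa\,\PP(L_\fg=-1\mid V_\fg,W_\fg)
\qquad\text{for every }\fg\in\cH_0.
\end{equation}
\end{definition}

\paragraph{Screening.}
Fix $\gamma\in(0,1]$ and draw i.i.d.\ variables $\xi_\fg\sim\mathrm{Bern}(\gamma)$,
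independently of the data. The subgroups screened out at the start are
\[
\cO_0=\{\fg\in\cG: L_\fg=-1,\ \xi_\fg=0\}.
\]
The set $\cO_{t+1}$ consists of $\cO_t$ and one more subgroup, chosen by an arbitrary
measurable function of
\[
\cM_t=\big((x_i)_{i\le I},\ (V_\fg,W_\fg)_{\fg\in\cG},\ \cO_0,\dots,\cO_t,\
(D_\fg)_{\fg\in\cO_t},\ U\big).
\]
Here $U$ is a random seed, independent of the data and the $\xi_\fg$, which may be used
for model fitting and tie-breaking. This includes the rule of \citet{gui2026}, which
refits a predictor of the signs and removes the subgroup with the lowest score.
For the analysis we let the screening continue until $\cO_t=\cG$, which has no effect on
the selection defined next.

\paragraph{Stopping and selection.}
Let $P_t$ and $N_t$ be the numbers of positive and negative signs among the subgroups
outside $\cO_t$. For a level $\alpha\in(0,1)$, the stopping time and the selection are
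\begin{equation}\label{eq:tau}
\tau=\inf\left\{t\ge0:\ \frac{\kappa}{\gamma}\cdot\frac{1+N_t}{1\vee P_t}\le\alpha\right\},
\qquad
\hat\cS=\{\fg\notin\cO_\tau: L_\fg=1\}.
\end{equation}
We use the conventions $\inf\varnothing=\infty$, $\cO_\infty=\cG$, and
$P_\infty=N_\infty=0$.

\section{FDR control via a companion time}\label{sec:main}

\subsection{Construction of the companion time}
Along the same screening sequence, move the ``$+1$'' in~\eqref{eq:tau} to the denominator
and keep the negative subgroups instead of the positive ones:
\begin{equation}\label{eq:sigma}
\sigma=\inf\left\{t\ge0:\ \frac{\kappa}{\gamma}\cdot\frac{N_t}{1+P_t}\le\alpha\right\},
\qquad
\hat\cN=\{\fg\notin\cO_\sigma: L_\fg=-1\}.
\end{equation}
The companion time $\sigma$ is finite because $N_t=0$ at the last step.

\subsection{Finite-sample FDR control}
To see the reason for~\eqref{eq:sigma}, consider an unscreened subgroup $\fg$, and suppose
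that the \emph{other} unscreened subgroups have $a$ positive and $b$ negative signs.
\begin{center}
\begin{tabular}{ccl}
\toprule
Sign of $\fg$ & $(P_t,N_t)$ & Relevant ratio\\
\midrule
$+1$ & $(1+a,\ b)$ & $(1+N_t)/P_t=(1+b)/(1+a)$, monitored by $\tau$\\
$-1$ & $(a,\ 1+b)$ & $N_t/(1+P_t)=(1+b)/(1+a)$, monitored by $\sigma$\\
\bottomrule
\end{tabular}
\end{center}
The two ratios are the same, and the screening rule cannot tell the two rows apart.
So $\fg$ enters $\hat\cS$ with a positive sign exactly when it would enter $\hat\cN$
with a negative sign, and bounded skewness compares the probabilities of these two cases.
This leads to the following statement, whose outer inequality is Theorem~1 of
\citet{gui2026}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that the statistics have
$\kappa$-bounded skewness. Then
\begin{equation}\label{eq:main}
\fdr(\hat\cS)\ \le\
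\EE\left[\frac{\kappa}{\gamma}\cdot\frac{|\hat\cN\cap\cH_0|}{1+P_\sigma}\right]
\ \le\ \alpha .
\end{equation}
The first inequality is an equality if~\eqref{eq:skew} is an equality for every null
subgroup.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{remark}[A check of the exact formula]
Take two null subgroups with fair signs, $\kappa=\gamma=1$, and $\alpha=1/2$.
A selection is made only when both signs are positive, so the FDR is $1/4$.
The ratio $N_\sigma/(1+P_\sigma)$ is $1/2$ when the signs differ and $0$ otherwise, so its
mean is also $1/4$.
\end{remark}

\subsection{Other stopping rules and conditional calibration}\label{sec:cc}
The results of this subsection are not needed for Theorem~\ref{thm:main}. They rest on the
fact that every rule based on $(P_t,N_t)$ has a companion, obtained by applying the rule
to $(P_t+1,N_t-1)$.

\begin{proposition}\label{prop:budget}
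Let $\cB\subseteq\ZZ_{\ge0}^2$ be fixed and let $T=\inf\{t\ge0:(P_t,N_t)\in\cB\}$.
Under the assumptions of Theorem~\ref{thm:main},
\[
\sum_{\fg\in\cH_0}\EE\left[\frac{\ind\{\fg\notin\cO_T,\ L_\fg=1\}}{1+N_T}\right]
\le\frac{\kappa}{\gamma}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:budget}. Following \citet{luo2022}, \citet{gui2026} use
a bound of this form as a budget for enlarging $\hat\cS$. They set
\[
T^\early=\tau\wedge\inf\Big\{t\ge0:P_t<\frac{\kappa}{\gamma\alpha}\Big\},
\qquad
B_\fg=\frac{\alpha\gamma}{\kappa}\cdot
\frac{\ind\{\fg\notin\cO_{T^\early},\ L_\fg=1\}}{1+N_{T^\early}} .
\]
Let $A_\fg$ be a real statistic with finitely many possible values, and let $K_\fg$ be a
conditioning statistic. For each $c$, let $E_\fg(c)$ be a function of $K_\fg$ such that,
when $\fg$ is null,
\begin{equation}\label{eq:excess}
\EE\left[\frac{\ind\{\fg\in\hat\cS\text{ or }A_\fg\ge c\}}{|\hat\cS\cup\{\fg\}|}-B_\fg
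\ \middle|\ K_\fg\right]\le E_\fg(c).
\end{equation}
In \citet{gui2026}, $A_\fg$ is a function of the finitely many signs in $\fg$, and
$E_\fg(c)$ is the supremum of the left side of~\eqref{eq:excess} over the null laws that
the sensitivity model permits. The enlarged selection is
$\hat\cS^\cc=\hat\cS\cup\{\fg:E_\fg(A_\fg)\le0\}$.

\begin{theorem}[{\citealp[Theorem~2]{gui2026}}]\label{thm:cc}
Under~\eqref{eq:excess} and the assumptions of Theorem~\ref{thm:main},
$\fdr(\hat\cS^\cc)\le\alpha$.
\end{theorem}

Appendix~\ref{app:cc} deduces this from Proposition~\ref{prop:budget}.

\subsection{Comparison with existing work}\label{sec:compare}
Both earlier routes begin by using the stopping rule to replace the denominator
$|\hat\cS|$ by a multiple of $1+N_\tau$. Their work then lies in bounding the mean of the
resulting ratio. Our proof of Theorem~\ref{thm:main} keeps the denominator $|\hat\cS|$.
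After the one-sign trade, the random variable that remains is at most $\alpha$ by the
definition of $\sigma$.

\paragraph{No martingale or coupling.}
For unequal sign probabilities and an adaptive order, the martingale route goes through
Lemma~2 of \citet{lei2018}. Applying that lemma is quick, but the lemma contains the
difficulty. One has to reduce to identically distributed signs by an auxiliary
randomization, keep the hidden signs exchangeable along a suitable filtration, verify a
supermartingale inequality, apply optional stopping, and evaluate a binomial expectation.
The initial split by the $\xi_\fg$ calls for a further conditioning step. None of these
steps occurs in Appendix~\ref{app:main}, where the unequal probabilities and the split are
both handled by the single inequality~\eqref{eq:odds}.

\paragraph{No pairwise comparison of stopping times.}
The closest proofs are those of \citet{barber2020} and \citet{gui2026}, from whom we take
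the conditioning on everything but one sign and the use of~\eqref{eq:odds}. They define
$\tau_\fg$ as the stopping time obtained when $L_\fg$ is set to $+1$, and they arrive at a
sum of fractions whose denominators are evaluated at the different times $\tau_\fg$. To add
these fractions, they prove that $\tau_\fg=\tau_\fh$ for the relevant pairs of negatives.
For an order fixed by the magnitudes, this is Lemma~6 of \citet{barber2020}. For an adaptive
order, it is Step~2 in Appendix~B.2 of \citet{gui2026}, which uses two inductions to match
the screening sequences for $\fg$ and $\fh$, and compares their stopping times in both
directions. Our proof never considers a pair of hypotheses. It also explains the pairwise
lemma, since all the times in question equal $\sigma$. To our knowledge, neither the
companion time nor the exact formula in Theorem~\ref{thm:main} has appeared before.

\appendix

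\section{Additional related work}\label{app:related}

\paragraph{Masking procedures.}
Adaptive unmasking is developed for p-values by \citet{lei2018}, for knockoffs by
\citet{ren2023}, and for treatment effects by \citet{duan2024}. The random split of the
negative signs that defines $\cO_0$ is due to \citet{freestone2024}.

\paragraph{Proof techniques.}
Both routes have antecedents for the Benjamini--Hochberg procedure: see
\citet{storey2004} for optional stopping, and \citet{benjamini2001} and
\citet{ferreira2006} for leaving one hypothesis out. Among recent treatments of
sign-counting rules, \citet{hemerik2026} and \citet{ramdas2026} use the backward
supermartingale, while \citet{zhang2026} invokes the argument of \citet{barber2020} to
handle bounded conditional sign odds. \citet{soloff2026} bounds the boundary FDR of a
different knockoff filter by a one-sign trade followed by a deterministic bound on a sum
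over the negative signs. Our proof has the same outline. The deterministic bound there
comes from a telescoping potential, whereas here it is the definition of $\sigma$.

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $\fg\in\cH_0$ and let $\cC_\fg=\big(V_\fg,W_\fg,(D_\fh,\xi_\fh)_{\fh\ne\fg},U\big)$.
Since $D_\fg$, $\xi_\fg$, and $\big((D_\fh,\xi_\fh)_{\fh\ne\fg},U\big)$ are independent,
\eqref{eq:skew} gives
\begin{equation}\label{eq:odds}
\PP(L_\fg=1\mid\cC_\fg)\le\kappa\,\PP(L_\fg=-1\mid\cC_\fg)
=\frac{\kappa}{\gamma}\,\PP(L_\fg=-1,\ \xi_\fg=1\mid\cC_\fg).
\end{equation}

Start the screening rule from $\{\fh\ne\fg:L_\fh=-1,\ \xi_\fh=0\}$ and follow it for as
long as $\fg$ is unscreened. During these steps the rule sees nothing of $D_\fg$ beyond
$(V_\fg,W_\fg)$, so the run is a function of $\cC_\fg$. Whenever $\fg\notin\cO_0$, these are
the steps of the actual screening, since the starting set and the rule are the same.
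Let $a_t$ and $b_t$ count the positive and negative signs among the unscreened subgroups
other than $\fg$, and let $s$ be the first of these steps $t$ at which
\begin{equation}\label{eq:test}
\frac{\kappa}{\gamma}\cdot\frac{1+b_t}{1+a_t}\le\alpha .
\end{equation}
Put $w_\fg=1/(1+a_s)$ if $s$ exists and $w_\fg=0$ otherwise. Then $w_\fg\ge0$ is a function
of $\cC_\fg$.
\begin{itemize}
\item If $L_\fg=1$, then $(P_t,N_t)=(1+a_t,b_t)$ during these steps, and~\eqref{eq:test} is
the condition in~\eqref{eq:tau}. Thus $\fg\in\hat\cS$ if and only if $s$ exists, in which
case $\tau=s$ and $|\hat\cS|=1+a_s$.
\item If $L_\fg=-1$ and $\xi_\fg=1$, then $(P_t,N_t)=(a_t,1+b_t)$ during these steps,
and~\eqref{eq:test} is the condition in~\eqref{eq:sigma}. Thus $\fg\in\hat\cN$ if and only
if $s$ exists, in which case $\sigma=s$ and $1+P_\sigma=1+a_s$.
\end{itemize}
Membership in $\hat\cS$ is possible only in the first case, and membership in $\hat\cN$ only
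in the second. Hence, by~\eqref{eq:odds},
\[
\EE\left[\frac{\ind\{\fg\in\hat\cS\}}{1\vee|\hat\cS|}\right]
=\EE\big[w_\fg\ind\{L_\fg=1\}\big]
\le\frac{\kappa}{\gamma}\,\EE\big[w_\fg\ind\{L_\fg=-1,\ \xi_\fg=1\}\big]
=\frac{\kappa}{\gamma}\,\EE\left[\frac{\ind\{\fg\in\hat\cN\}}{1+P_\sigma}\right],
\]
with equality if~\eqref{eq:skew} is an equality. Summing over $\fg\in\cH_0$ gives the first
inequality in~\eqref{eq:main}. The second follows from $|\hat\cN\cap\cH_0|\le N_\sigma$ and
the definition of $\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:budget}}\label{app:budget}
Let $T'=\inf\{t\ge0:(P_t+1,N_t-1)\in\cB\}$. Fix $\fg\in\cH_0$ and take the run of
Appendix~\ref{app:main}. Now let $s$ be its first step with $(1+a_s,b_s)\in\cB$, and put
$w_\fg=1/(1+b_s)$, or $w_\fg=0$ if there is no such step. In the first case of
Appendix~\ref{app:main} the pair $(1+a_t,b_t)$ equals $(P_t,N_t)$, and in the second it
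equals $(P_t+1,N_t-1)$. Therefore
\[
w_\fg\ind\{L_\fg=1\}=\frac{\ind\{\fg\notin\cO_T,\ L_\fg=1\}}{1+N_T},
\qquad
w_\fg\ind\{L_\fg=-1,\ \xi_\fg=1\}=\frac{\ind\{\fg\notin\cO_{T'},\ L_\fg=-1\}}{1\vee N_{T'}} .
\]
By~\eqref{eq:odds}, the mean of the first quantity is at most $\kappa/\gamma$ times the mean
of the second. The second quantities sum over $\fg\in\cH_0$ to at most one. \qed

\subsection{Proof of Theorem~\ref{thm:cc}}\label{app:cc}
This deduction is the calibration argument of \citet{luo2022} and \citet{gui2026}, included
for completeness. Fix $\fg\in\cH_0$ and condition on $K_\fg$. Since
$\hat\cS\subseteq\hat\cS^\cc$, the contribution of $\fg$ to the false discovery proportion of
$\hat\cS^\cc$ is at most $F_\fg=\ind\{\fg\in\hat\cS^\cc\}/|\hat\cS\cup\{\fg\}|$.
\begin{itemize}
\item Suppose that some possible value $c$ of $A_\fg$ has $E_\fg(c)\le0$, and take the
smallest one. Then $\fg\in\hat\cS^\cc$ implies that $\fg\in\hat\cS$ or $A_\fg\ge c$, so
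\eqref{eq:excess} gives $\EE[F_\fg-B_\fg\mid K_\fg]\le0$.
\item Otherwise, $F_\fg=0\le B_\fg$ unless $\fg\in\hat\cS$. If $\fg\in\hat\cS$, then
$P_t\ge P_\tau\ge\kappa(1+N_\tau)/(\gamma\alpha)$ for all $t\le\tau$. Hence $T^\early=\tau$
and $F_\fg=1/P_\tau\le B_\fg$.
\end{itemize}
It follows that $\fdr(\hat\cS^\cc)\le\sum_{\fg\in\cH_0}\EE[B_\fg]$. Since $T^\early$ is the
first time that $(P_t,N_t)$ enters a fixed set, Proposition~\ref{prop:budget} bounds this sum
by $\alpha$. \qed

\end{document}
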